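# NetThin: How Many Edges Does the NetMF Matrix Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many edges of a network must be kept if its NetMF matrix, the entrywise truncated logarithm of a random-walk polynomial, is to survive. NetSMF sparsifies spectrally before taking the logarithm, but spectral similarity does not control entries.

For simple networks with $n$ vertices, $m$ edges, and a window $T$ of at least polylogarithmic size, we determine the answer up to polylogarithmic factors. It is
$$n+\min\{m/T,\ n^{4/3}/T^{2/3}\}.$$
To preserve the window distribution from every start vertex in total variation, the answer is
$$n+\min\{m/T,\ n^{3/2}/T^{1/2}\}.$$
The upper bounds are attained by reweighted subgraphs, and they extend to personalized PageRank. The size $n+m/T$ is reached in nearly linear time. The lower bounds hold against all weighted networks on the same vertices.

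## 1 Introduction

DeepWalk [1] learns from pairs of vertices that occur within $T$ steps of each other on a random walk. NetMF [2] replaces this training by the factorization of an explicit matrix. That matrix is dense, so NetSMF [3] first takes a spectral sparsifier of the underlying random-walk polynomial [4] and then applies the entrywise logarithm.

This design raises a question about the input. Every network has a spectral sparsifier with $O(n)$ edges [5]. *Does every network have a sparse substitute with almost the same NetMF matrix?* Such a substitute could be handed to any of these methods in place of the original.

Spectral similarity does not settle the question. It compares quadratic forms, whereas the logarithm acts on individual transition probabilities. Our idea is to preserve those probabilities in total variation. We measure the influence of each edge on each entry of the PageRank matrix, and we repeatedly double or delete edges of low influence. We call this procedure NetThin. Table 1 summarizes the outcome.

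**Table 1: Edges necessary and sufficient in the worst case, up to polylogarithmic factors, for small constant error and $T\ge\operatorname{polylog} n$.**

| Object preserved | Edges | For $T=\operatorname{polylog} n$, $m\approx n^2$ |
|---|---|---|
| Laplacian quadratic form [5] | $n$ | $n$ |
| NetMF matrix (this work) | $n+\min\{m/T,\ n^{4/3}/T^{2/3}\}$ | $n^{4/3}$ |
| All window distributions (this work) | $n+\min\{m/T,\ n^{3/2}/T^{1/2}\}$ | $n^{3/2}$ |

We know of no earlier worst-case bound below $m$ for either of the last two rows. Our contributions are as follows.

**Compression.** A window of size $T$ permits compression by a factor of about $T$. Dense networks compress polynomially even when $T$ is polylogarithmic.

**Efficiency.** A subgraph with about $n+m/T$ edges that meets both guarantees can be found in nearly linear time.

**Optimality.** Both bounds are tight in $n$, $m$ and $T$. In particular, even $(1+n^{-1/7})$-spectral similarity does not imply close NetMF matrices.

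## 2 Preliminaries

The input $G=(V,E)$ is simple and unweighted. Its substitute $H$ is an undirected network on $V$ with positive edge weights. Neither has isolated vertices. Table 2 lists the notation. A subscript names the network when necessary, and $D$, $d_v$, $\pi$ and $\operatorname{vol}$ otherwise refer to $G$.

**Table 2: Notations.**

| Notation | Description |
|---|---|
| $A$, $D$, $L=D-A$ | adjacency, degree and Laplacian matrices |
| $d_v$, $\operatorname{vol}=\sum_v d_v$ | degree and volume |
| $P=D^{-1}A$, $\pi(v)=d_v/\operatorname{vol}$ | transition matrix and stationary distribution |
| $W=\frac1T\sum_{r=1}^T P^r$ | window distributions, one per row |
| $R_G=\alpha(L+\alpha D)^{-1}D$ | personalized PageRank with teleport probability $\alpha/(1+\alpha)$ |
| $b\ge1$ | number of negative samples |
| $\Lambda$ | $\log_2\operatorname{vol}+3=O(\log n)$ |

With $\operatorname{trunc\_log}z=\max(0,\ln z)$, the *NetMF matrix* is
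$$F_G(x,y)=\operatorname{trunc\_log}\frac{W_G(x,y)}{b\,\pi_G(y)}.$$
We use three norms:
$$\|X\|_\infty=\max_x\|X(x,\cdot)\|_1,\qquad \|X\|_\pi=\sum_x\pi(x)\|X(x,\cdot)\|_1,$$
$$\|X\|_{F,\pi}^2=\sum_{x,y}\pi(x)\pi(y)X(x,y)^2.$$
On a regular network, the last is the Frobenius norm divided by $n$. The error bound of NetSMF [3, Theorem 3] then reads $4\epsilon\sqrt n/b$, while $\|F_G\|_{F,\pi}\le1$ always holds. We aim for error $\epsilon$.

The letters $C$ and $c$ denote large and small absolute constants, and $n$ is assumed large. The notation $\widetilde O$ hides factors polynomial in $\log(nT)$ and $1/\epsilon$. In statements about PageRank, $1/\alpha$ takes the place of $T$.

## 3 Network Thinning (NetThin)

### 3.1 Window and NetMF Sparsifiers

**Definition 1.** $H$ is an *$(\epsilon,T)$-window sparsifier* of $G$ if $\|W_G-W_H\|_\infty\le\epsilon$. It is an *$(\epsilon,T)$-NetMF sparsifier* if $\|F_G-F_H\|_{F,\pi}\le\epsilon$.

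**Theorem 1.** *Let $0<\epsilon<1/2$. There is $T_0=(\log n/\epsilon)^{O(1)}$ such that every $G$ has the following reweighted subgraphs.*

1. *For every $T$, one with $\widetilde O(n+m/T)$ edges that is both an $(\epsilon,T)$-window sparsifier and an $(\epsilon,T)$-NetMF sparsifier.*
2. *For $T\ge T_0$, an $(\epsilon,T)$-window sparsifier with $\widetilde O(n+n^{3/2}/T^{1/2})$ edges.*
3. *For $T\ge T_0$, an $(\epsilon,T)$-NetMF sparsifier with $\widetilde O(n+n^{4/3}/T^{2/3})$ edges.*

*Each also satisfies $(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G$. With probability at least $0.9$, the first is found in time $\widetilde O(m)$ and the others in polynomial time.*

### 3.2 The NetThin Algorithm

Fix $\alpha\in(0,1]$ and a threshold $\tau\le1/2$. The algorithm maintains weights $w_e\in\{0\}\cup[1,\infty)$, initially all equal to $1$. Let $E_w$ be the set of edges of positive weight, and let $L_w$ be their Laplacian. Define
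$$\mathcal L=L_w+\alpha D,\qquad g=\mathcal L^{-1},\qquad p_x(y)=\alpha d_y\,g(x,y).$$
Here $D$ remains the degree matrix of $G$. Each $p_x$ is a probability vector. Let $R$ be the matrix with rows $p_x$, so that initially $R=R_G$.

**Step 1: Measure Influence.** For $e=uv\in E_w$, put $\chi_e=\mathbf 1_u-\mathbf 1_v$ and $\nabla_e(x)=g(x,u)-g(x,v)$. The *leverage* and *influence* of $e$ are
$$\ell_e=w_e\chi_e^\top L_w^+\chi_e,\qquad I_e(x,y)=\frac{w_e|\nabla_e(x)\nabla_e(y)|}{g(x,y)}=\left|\frac{\partial\ln g(x,y)}{\partial\ln w_e}\right|.$$
Ratios $0/0$, which arise between different components, are read as $0$.

**Step 2: Score the Edges.** Call $e$ *steep for $y$* if $g(y,u)$ and $g(y,v)$ are positive and differ by a factor of at least $2$. Let $q_e(y)=|p_u(y)-p_v(y)|$ in that case, and $q_e(y)=0$ otherwise. We use one of the scores
$$\sigma_e=\sum_y q_e(y)\max_x I_e(x,y),\qquad \bar\sigma_e=\Big(\sum_{x,y}q_e(x)q_e(y)I_e(x,y)\Big)^{1/2}.$$
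The first protects every source, and the second protects a source drawn from $\pi$. We will see that $I_e\le1$, and hence
$$\sigma_e,\ \bar\sigma_e\ \le\ \|q_e\|_1\ \le\ \delta_e:=\|p_u-p_v\|_1.\tag{1}$$

**Step 3: Double or Delete.** Algorithm 1 resamples one low-scoring edge at a time.

> **Algorithm 1: NetThin.** Repeat:
>
> 1. Let $S$ be the set of edges in $E_w$ whose leverage and score are both at most $\tau$.
> 2. If $|S|<|E_w|/2$, return $H=(V,E_w,w)$.
> 3. Pick $e\in E_w$ uniformly. If $e\in S$, replace $w_e$ by $0$ or $2w_e$ with equal probability.

**Complexity Analysis.** Let $N=|E_w|$, and let each iteration advance a *clock* by $1/N$. An iteration decreases $N$ by at least $1/4$ in expectation, so $Ne^{\mathrm{clock}/4}$ is a supermartingale. Bridges have leverage $1$ and are never deleted, so the components never change and $N\ge1$. The clock therefore exceeds $50\ln n$ with probability at most $n^{-10}$, and we abort if it does. There are $O(m\log n)$ iterations, each taking polynomial time.

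**Example.** Join many large cliques by single edges in a dense pattern. Each joining edge has small leverage, and a spectral sparsifier may discard nearly all of them. Yet a walk that makes one jump reveals by its endpoint which edge it used. If walks typically make about one jump, these edges score high and NetThin keeps them.

### 3.3 Approximation Error Analysis

**Theorem 2.** *Let $0<\epsilon<1/2$ and $\tau=c\epsilon^2/\log^3n$. In each case below, with probability at least $0.9$, the output satisfies $(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G$ and the stated bounds.*

1. *The variant in Section 3.4 gives $\|R_G-R_H\|_\infty\le\epsilon$ with $O(\epsilon^{-4}(n+\alpha m)\log^7n)$ edges, in time $\widetilde O(m)$.*
2. *The score $\sigma$ gives $\|R_G-R_H\|_\infty\le\epsilon$ with $O(\epsilon^{-2}(n+\alpha m)\log^4n)$ edges. If $\alpha\le c\tau/\log n$, the term $\alpha m$ can be replaced by $n^{3/2}\alpha^{1/2}$.*
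3. *If $\alpha\le c\tau^2/\log^2n$, the score $\bar\sigma$ gives $\|R_G-R_H\|_\pi\le\epsilon$ with $O(\epsilon^{-4}(n+n^{4/3}\alpha^{2/3})\log^7n)$ edges.*

The next result passes from PageRank to windows, and then through the logarithm.

**Theorem 3.** *Let $1\le J\le T$ be an integer and $\alpha=J/T$. In either norm $\|\cdot\|_\infty$ or $\|\cdot\|_\pi$,*
$$\|W_G-W_H\|\le C/\sqrt J+J\,\|R_G-R_H\|.$$
*Moreover,*
$$\|F_G-F_H\|_{F,\pi}^2\le\|W_G-W_H\|_\pi+\max_y\left|\frac{\pi_G(y)}{\pi_H(y)}-1\right|.$$

Both theorems are proved in the Appendix.

*Proof of Theorem 1.* Choose $J=O(\epsilon^{-4})$ with $C/\sqrt J\le\epsilon^2/4$. If $T<J$, then $G$ itself satisfies part 1. Otherwise apply Theorem 2 with $\alpha=J/T$ and accuracy $\epsilon^2/(16J)$. Its conditions on $\alpha$ hold for $T\ge T_0$, for a suitable $T_0\ge J$. By Theorem 3, the window error in the corresponding norm is at most $\epsilon^2/2$. Degrees are diagonal entries of the Laplacian, so the spectral bound gives $|\pi_G(y)/\pi_H(y)-1|\le\epsilon^2/4$. The second inequality of Theorem 3 completes the proof. ∎

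**Discussion on the Exponents.** Steepness is scarce. All targets of degree at most $d$ together account for only about $\alpha nd$ high-scoring edges. On targets of larger degree, the PageRank matrix of a simple network has approximate rank $O(n/d)$.

A high score means that the endpoints of a walk help identify an edge, and a channel of rank $K$ can identify only about $K$ messages. One endpoint identifies about $n/d$ edges at each vertex. Two endpoints identify about $(n/d)^2$ edges in total. Minimizing $\alpha nd+n^2/d$ gives the exponent $3/2$, and minimizing $\alpha nd+(n/d)^2$ gives $4/3$.

### 3.4 Nearly Linear Time

The fast variant uses the score $\delta_e$ from (1) and refreshes it only once per round.

Let $z$ have independent standard Cauchy entries. Then $(Rz)(u)-(Rz)(v)$ is Cauchy with scale $\delta_e$. The median absolute value over $O(\log n)$ trials estimates all $\delta_e$ within a factor of $2$ with high probability [6]. Each trial requires one diagonally dominant linear solve, which takes nearly linear time at inverse-polynomial precision [7]. All leverages can also be estimated within a factor of $2$ in nearly linear time [8].

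A round starts by computing a set $S$ that contains all edges with $\ell_e,\delta_e\le\tau/20$, and only edges with $\ell_e,\delta_e\le\tau/4$. Put $\kappa=c\tau/\log^2n$. If $|S|<3N/4$ or $N<1/\kappa$, we stop. Otherwise we execute line 3 of Algorithm 1 exactly $\lceil\kappa N\rceil$ times, removing each resampled edge from $S$.

## 4 Lower Bounds

### 4.1 Hard Networks

**Probes.** Take $k$ pairs of cliques of size $s$, and $\lfloor n/2\rfloor$ further vertices called probes. Each probe chooses one clique from every pair and is joined to it by one edge.

**Tiles.** Take $k$ left and $k$ right cliques of size $s$. Divide the $k\times k$ grid of left–right pairs into $\beta\times\beta$ tiles. In each tile, choose one pair and join its two cliques by one edge.

In both families, the added edges at a clique are spread as evenly as possible over its vertices.

### 4.2 Results

**Theorem 4.** *Fix $b\ge1$. There is $\epsilon_0=\epsilon_0(b)>0$ such that, for all $m\ge n$ and $T\ge8$, each statement below holds for some simple network with at most $n$ vertices and at most $m$ edges.*

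1. *Every $(1/5,T)$-window sparsifier has $\Omega\big((n+\min\{m/T,\ n^{3/2}/T^{1/2}\})/\log n\big)$ edges.*
2. *Every $(\epsilon_0,T)$-NetMF sparsifier has $\Omega_b\big((n+\min\{m/T,\ n^{4/3}/T^{2/3}\})/\log n\big)$ edges.*

*The sparsifiers need not be subgraphs, and their weights may be arbitrary positive reals.*

The proof is in the Appendix.

**NetThin vs. Spectral Sparsification.** Every network has a $(1+n^{-1/7})$-spectral sparsifier with $O(n^{9/7})$ edges [5]. Since $9/7<4/3$, part 2 gives networks for which every such sparsifier has NetMF error above $\epsilon_0$. This holds for all $8\le T\le\operatorname{polylog}n$, including the customary $T=10$.

## 5 Related Work

### 5.1 Network Embedding

NetSMF [3] and SketchNE [9] approximate the matrix to be factorized. InfiniteWalk [10] studies its limit as $T\to\infty$, and Chanpuriya et al. [11] study the recovery of a network from its embedding. Our bounds quantify how much of a network its approximate NetMF matrix depends on.

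### 5.2 Graph Sparsification

Spectral sparsifiers [5, 8] and singular-value sparsifiers [12] give guarantees of $\ell_2$ type. Babecki, Steinerberger and Thomas [13] preserve low eigenpairs exactly. PageRank on sparsifiers is examined experimentally in [14], and [15] preserves PageRank on a subset of the vertices.

The closest method is that of Li and Schild [16]. They modify one edge at a time, analyze the Sherman–Morrison updates by martingales, and batch updates while scores stay stable. We borrow this framework; see also [17]. Their guarantee is for quadratic forms on a subspace. The total-variation analysis, the scores, and the edge counts are our contribution.

### 5.3 Random Walks and Dimension Bounds

Lemma 1 is a pointwise relative of electrical-flow localization [18]. Its consequence for $\sum_e\delta_e^2$ parallels the entropy method of [19]. Lemma 7 is an approximate-rank version of the familiar dimension bound on decoding, as in [20]. The principle that high-degree vertices of a simple graph form few clusters also underlies [21].

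## 6 Conclusion

We determined, up to polylogarithmic factors, how many edges are needed to preserve the NetMF matrix and the window distributions of a simple network. For polylogarithmic windows, both answers lie polynomially between $n$ and $n^2$.

**Future Work.** The results are asymptotic, and the powers of $\log n$ and $1/\epsilon$ are not optimized. The upper bounds give no useful guarantee at $T=10$, and the range $T<T_0$ remains open for dense networks. We also do not know whether the $n^{3/2}$ and $n^{4/3}$ bounds can be reached in nearly linear time.

## APPENDIX

### A. Influence

The matrix $g$ is symmetric, with $0\le g(x,y)\le1/\alpha$. Its entries are positive exactly within components. We use the *minimum principle*: if $f\ge0$ on a set and $\mathcal Lf\ge0$ outside it, then $f\ge0$ everywhere. Indeed, $\mathcal Lf$ is negative at a negative minimum. We also use the identity
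$$p_x(y)I_e(x,y)=w_e|\nabla_e(x)|\,|p_u(y)-p_v(y)|.\tag{2}$$
Sums over $e$ range over $E_w$.

**Lemma 1.** *If $g(x,y)>0$, then $\sum_eI_e(x,y)\le1+\ln\frac1{\alpha g(x,y)}$. Consequently, $\sum_yp_x(y)\sum_eI_e(x,y)\le\Lambda$ for every $x$.*

*Proof.* Work in the component of $x$ and $y$. Put $f=g(x,\cdot)$, $h=g(y,\cdot)$, and $\phi(u,v)=w_{uv}(f(u)h(v)-f(v)h(u))$. Then
$$\sum_v\phi(u,v)=h(u)(\mathcal Lf)(u)-f(u)(\mathcal Lh)(u)=g(x,y)(\mathbf 1_x-\mathbf 1_y)(u).$$
Summing against $\psi=\ln(f/h)$ gives
$$\sum_{e=uv}\phi(u,v)(\psi(u)-\psi(v))=g(x,y)\ln\frac{g(x,x)g(y,y)}{g(x,y)^2}\le2g(x,y)\ln\frac1{\alpha g(x,y)}.\tag{3}$$
Every term on the left is nonnegative.

Suppose $\nabla_e(x)\nabla_e(y)<0$. Orient $e$ so that $f(v)=e^{-s}f(u)$ and $h(u)=e^{-t}h(v)$ with $s,t>0$, and let $z=s+t$. The term of $e$ in (3) is $w_ef(u)h(v)(1-e^{-z})z$. Also,
$$(1-e^{-s})(1-e^{-t})\le(1-e^{-z/2})^2=(1-e^{-z})\tanh(z/4)\le(1-e^{-z})z/4.$$
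Thus $w_e|\nabla_e(x)\nabla_e(y)|$ is at most a quarter of that term.

The signed sum satisfies $\sum_ew_e\nabla_e(x)\nabla_e(y)=f^\top L_wh\le f^\top\mathcal Lh=g(x,y)$. Adding twice its negative part proves the first claim. The second follows from Jensen's inequality, which gives $\sum_yp_x(y)\ln\frac1{\alpha g(x,y)}\le\ln\operatorname{vol}$. ∎

**Lemma 2.** *For every $x$, we have $\sum_{e\text{ steep for }x}w_e|\nabla_e(x)|\le\Lambda$. Equivalently, $\sum_ew_eq_e(x)\le\alpha d_x\Lambda$.*

*Proof.* Let $f=g(x,\cdot)$, so that $L_wf=\mathbf 1_x-\alpha Df$. Sum this equation over $\{f>\theta\}$, and separately over its complement. This shows that the edges leaving $\{f>\theta\}$ have total $w_e|\nabla_e(x)|$ at most $\min\{1,\alpha\theta\operatorname{vol}\}$. Every steep edge leaves such a set for some $\theta=2^{-j}/\alpha$ with $j\ge1$. Finally, $\sum_{j\ge1}\min\{1,2^{-j}\operatorname{vol}\}\le\Lambda$. ∎

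For each orientation of an edge $e=uv$, define
$$t_{uv}(y)=w_e\,\big(g(u,u)-g(u,v)\big)\,\frac{(g(v,y)-g(u,y))_+}{g(u,y)}.$$

**Lemma 3.** *The following hold.*

1. *$w_e|\nabla_e(x)|\le\rho_e\le\ell_e$, where $\rho_e=w_e\chi_e^\top g\chi_e$.*
2. *$t_{uv}(y)\ge0$ and $\sum_vt_{uv}(y)\le1$.*
3. *$I_e(x,y)\le\max\{\ell_e,t_{uv}(y),t_{vu}(y)\}\le1$.*
4. *$I_e(x,y)\le\ell_e$ unless $e$ is steep for both $x$ and $y$.*

*Proof.* Put $r_u=g(u,u)-g(u,v)$ and $r_v=g(v,v)-g(u,v)$. The minimum principle applied to $g(u,u)-g(u,\cdot)$ gives $r_u\ge0$, and likewise $r_v\ge0$. Since $\mathcal L\succeq L_w$, we have $w_e(r_u+r_v)=\rho_e\le\ell_e\le1$. The function $\nabla_e$ equals $r_u$ at $u$ and $-r_v$ at $v$, and $\mathcal L\nabla_e$ vanishes elsewhere. The minimum principle applied to $r_u+r_v\pm\nabla_e$ proves part 1.

Let $h=g(\cdot,y)$. We may assume $h(u)>0$, since otherwise the relevant $t$'s and influences vanish. The function $z=g(u,u)h/h(u)-g(u,\cdot)$ vanishes at $u$ and has $\mathcal Lz\ge0$ elsewhere, so $z\ge0$. At $u$ we obtain $\sum_vw_{uv}z(v)=-(\mathcal Lz)(u)\le1$. If $h(v)\ge h(u)$, then $z(v)\ge r_uh(v)/h(u)$. Hence $t_{uv}(y)\le w_{uv}z(v)$ for every $v$, proving part 2.

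Let $a=\max\{r_u/h(u),r_v/h(v)\}$. The minimum principle applied to $ah\pm\nabla_e$ gives $|\nabla_e(x)|\le a\,g(x,y)$. If $h(v)\ge h(u)$, it follows that
$$I_e(x,y)\le w_ea\,(h(v)-h(u))\le\max\{t_{uv}(y),\ell_e\}.$$
The other case is symmetric, proving part 3.

If $e$ is not steep for $y$, then $t_{uv}(y),t_{vu}(y)\le\ell_e$. Part 4 follows because $I_e$ is symmetric in $x$ and $y$. ∎

**Lemma 4.** *Suppose $\ell_e\le\tau$ on $S\subseteq E_w$, and let $\Gamma(x)=\sum_{e\in S}\sum_yp_x(y)I_e(x,y)^2$. If $\sigma_e\le\tau$ on $S$, then $\max_x\Gamma(x)\le2\tau\Lambda$. If $\bar\sigma_e\le\tau$ on $S$, then $\sum_x\pi(x)\Gamma(x)\le2\tau\Lambda$.*

*Proof.* Terms in which $e$ is not steep for both $x$ and $y$ contribute at most $\tau\Lambda$ to $\Gamma(x)$, by Lemmas 1 and 3.

By (2), the remaining terms contribute at most $\sum_{e\in S\text{ steep for }x}w_e|\nabla_e(x)|\sigma_e$. In the first case, this is at most $\tau\Lambda$ by Lemma 2.

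In the second case, their $\pi$-average equals
$$\frac1{\alpha\operatorname{vol}}\sum_{e\in S}w_e\bar\sigma_e^2\le\frac\tau{\alpha\operatorname{vol}}\sum_ew_e\|q_e\|_1\le\tau\Lambda,$$
by (1) and Lemma 2. ∎

### B. The Error of a Run

A *run* starts from any admissible weights and repeats line 3 of Algorithm 1. At each step, $S$ may be any set determined by the past whose edges have leverage and score at most $\tau$. The run ends at a stopping time with clock at most $\Theta$. Let $L_0$ and $R_0$ be the initial matrices.

We use Freedman's inequality [22]. Suppose a martingale of symmetric $k\times k$ matrices has increments of norm at most $a$ and predictable quadratic variation of norm at most $v$. Then it ever moves by $t$ in norm with probability at most $2k\exp(-t^2/(2v+2at/3))$.

**Lemma 5.** *Every run satisfies the following.*

1. *If $\eta:=C(\sqrt{\tau\Theta\log n}+\tau\log n)\le1/2$, then with probability at least $1-n^{-10}$ we have $(1-\eta)L_0\preceq L_w\preceq(1+\eta)L_0$ throughout.*
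2. *If the score is $\sigma$ and always $\delta_e\le\zeta$ on $S$, then with probability at least $1-n^{-10}$ we have $\|R-R_0\|_\infty\le C(\sqrt{\tau\Theta}+\tau\zeta)\log n$ throughout. One may always take $\zeta=2$.*
3. *If the score is $\bar\sigma$, then at the end $\mathbb E\|R-R_0\|_\pi\le C\sqrt{\tau\Theta\log n}$.*

*Proof.* For part 1, stop once $L_w\preceq2L_0$ fails. Until then $L_0^+\preceq2L_w^+$, since the kernels agree. The matrices $X_e=w_eL_0^{+/2}\chi_e\chi_e^\top L_0^{+/2}$, for $e\in S$, have norm at most $2\tau$, and their sum has norm at most $2$. The martingale $L_0^{+/2}L_wL_0^{+/2}$ has increments $\pm X_e$ or $0$, so its quadratic variation is at most $4\tau\Theta$. Freedman's inequality gives the bound, and on that event the extra stopping never occurs.

For parts 2 and 3, fix $x$. Suppose $w_e$ is multiplied by $1+\xi$, where $\xi=\pm1$. By the Sherman–Morrison formula, $p_x$ changes by
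$$\Delta=-\frac{\xi}{1+\xi\rho_e}\,w_e\nabla_e(x)\,(p_u-p_v).$$
The prefactor has absolute value at most $2$ and mean $\rho_e/(1-\rho_e^2)\le2\tau$. Conditionally on the past, (2) and Lemmas 1 and 3 give
$$\|\mathbb E\Delta\|_1\le\frac{2\tau\Lambda}N,\qquad \mathbb E\|\Delta\|_1^2\le\mathbb E\sum_y\frac{\Delta(y)^2}{p_x(y)}\le\frac{4\Gamma(x)}N,\qquad\|\Delta\|_1\le2\tau\zeta.\tag{4}$$

Put $\gamma=\sqrt{\tau\Lambda\Theta}$. The claims are trivial if $\gamma>1$. Otherwise define
$$\varphi(r)=\begin{cases}(r-1)^2/(2\gamma),&|r-1|\le\gamma,\\ |r-1|-\gamma/2,&\text{otherwise.}\end{cases}$$
This function is $1$-Lipschitz. For $r>0$, it satisfies
$$\varphi(r+s)\le\varphi(r)+\varphi'(r)s+\frac{4s^2}{\gamma r}.\tag{5}$$
For $r\le4$, this holds because $\varphi'$ is $1/\gamma$-Lipschitz. For $r>4$, the Taylor remainder vanishes unless $|s|\ge r/2$, and it is then at most $2|s|\le4s^2/r$.

Let $p_x^0$ be the initial row, and set $\Phi_x=\sum_yp_x^0(y)\varphi(p_x(y)/p_x^0(y))$. Then $\Phi_x$ starts at $0$, and $\|p_x-p_x^0\|_1\le\Phi_x+\gamma/2$. By (4) and (5), its conditional drift in one step is at most
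$$\frac{2\tau\Lambda+16\Gamma(x)/\gamma}{N}.$$

For the score $\bar\sigma$, Lemma 4 bounds the total drift of $\sum_x\pi(x)\Phi_x$ by $34\gamma$. This proves part 3.

For the score $\sigma$, every $\Phi_x$ has total drift at most $34\gamma$. Its increments are bounded by $\|\Delta\|_1$. By (4), its martingale part has increments at most $4\tau\zeta$ and quadratic variation at most $8\gamma^2$. Freedman's inequality and a union bound over $x$ prove part 2. ∎

### C. Counting the Remaining Edges

Given $d\ge1$, let $U=\{v:d_v>d\}$. Let $D_U$ be $D$ with the entries outside $U$ set to zero. Then $Q=\alpha gD_U$ is $R$ with the columns outside $U$ set to zero.

**Lemma 6.** *If $L_w\succeq L_G/2$ and $\alpha\ge1/n$, there is a matrix $Z$ of rank at most $K:=8n/d$ with $\|Q-Z\|_\infty\le C\alpha\log n$.*

*Proof.* Consider the subgraph of $G$ formed by the edges that touch $U$. Let $d'_v$ be its degrees, so $d'_v=d_v$ on $U$. Since $G$ is simple, its normalized adjacency matrix has squared Frobenius norm at most
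$$2\sum_u\ \sum_{v\in U,\ v\sim u}\frac1{d'_u\,d}\le\frac{2n}d.$$
At most $K$ of its eigenvalues exceed $1/2$. Hence, on a subspace of codimension at most $K$,
$$f^\top L_wf\ge\tfrac12f^\top L_Gf\ge\tfrac14f^\top D_Uf.\tag{6}$$

Let $Y=(\mathcal L+D_U/4)^{-1}D_U/4$. This matrix is nonnegative, has row sums at most $1$, and has zero columns outside $U$. Its principal block $Y_{UU}$ becomes symmetric positive semidefinite after conjugation by $\operatorname{diag}(\sqrt{d_v})$. By (6) and the Courant–Fischer theorem, at most $K$ eigenvalues of $Y$ exceed $1/2$.

Dropping the other eigenvalues from $Y_{UU}^{k-1}$ causes an error of at most $n2^{1-k}$ in $\|\cdot\|_\infty$. One factor $\sqrt n$ comes from the conjugation, and one from the change of norm. Thus $Y^k$ is within $n2^{1-k}$ of a matrix of rank at most $K$.

The resolvent identity gives $Q=4\alpha Y+YQ$, so
$$Q=4\alpha\sum_{j=1}^kY^j+Y^kQ.$$
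The first term has norm at most $4\alpha k$. Taking $k=\lceil\log_2(2n/\alpha)\rceil$ proves the claim. ∎

**Lemma 7.** *Let $X$ and $t$ be nonnegative matrices of the same shape. Suppose the row sums of $X$ and the column sums of $t$ are at most $1$. Suppose $\|X-Z\|_\infty\le\eta$ with $\operatorname{rank}Z\le K$, and $2\eta\le\theta\le1$. Then at most $4K/\theta$ rows $i$ satisfy $\sum_jX(i,j)t(i,j)\ge\theta$.*

*Proof.* Restrict all three matrices to these rows, and let $s$ be their number. Then $\operatorname{tr}(Zt^\top)\ge s(\theta-\eta)\ge s\theta/2$. But $Zt^\top$ has rank at most $K$ and $\|Zt^\top\|_\infty\le2$. It has at most $K$ nonzero eigenvalues, each of modulus at most $2$, so its trace is at most $2K$. ∎

**Lemma 8.** *At most $n/\tau$ edges have $\ell_e>\tau$, and at most $2\alpha m\Lambda/\tau^2$ have $\delta_e>\tau$. For either score $\sigma$ or $\bar\sigma$, at most $2\alpha m\Lambda/\tau$ edges score above $\tau$. If $L_w\succeq L_G/2$, then also:*

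1. *for $\alpha\le c\tau/\log n$, only $O(\Lambda(n+n^{3/2}\alpha^{1/2})/\tau)$ edges have $\sigma_e>\tau$;*
2. *for $\alpha\le c\tau^2/\log^2n$, only $O(\Lambda(n+n^{4/3}\alpha^{2/3})/\tau^2)$ edges have $\bar\sigma_e>\tau$.*

*Proof.* Leverages sum to at most $n$. Lemma 1 gives
$$\sum_ew_e\delta_e^2=\alpha\sum_xd_x\sum_yp_x(y)\sum_eI_e(x,y)\le2\alpha m\Lambda,$$
and Lemma 2 gives $\sum_ew_e\|q_e\|_1\le2\alpha m\Lambda$. Since $w_e\ge1$, the opening claims follow using (1). They imply parts 1 and 2 when $\alpha<1/n$.

Now assume $\alpha\ge1/n$. Take $Z$ from Lemma 6, with error $\eta=C\alpha\log n$. Write $q_e^-=\sum_{y\notin U}q_e(y)$. By Lemma 2,
$$\sum_eq_e^-\le\alpha nd\Lambda.\tag{7}$$

*Part 1.* Put $a_{uv}=\sum_yQ(v,y)t_{uv}(y)$. Whenever $t_{uv}(y)>0$, we have $q_e(y)\le p_v(y)$. Lemma 3 therefore gives
$$\sigma_e\le q_e^-+2\ell_e+a_{uv}+a_{vu}.$$
If $\sigma_e>\tau$, one of these four terms exceeds $\tau/4$. For each fixed $u$, apply Lemma 7 with rows indexed by the neighbors $v$. The column condition is part 2 of Lemma 3. At most $16K/\tau$ neighbors have $a_{uv}>\tau/4$. Together with (7), this bounds the count by $O((\alpha nd\Lambda+n+n^2/d)/\tau)$. Take $d=(n/\alpha)^{1/2}$.

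*Part 2.* Call $(x,y)$ *faint* if $\alpha g(x,y)<\operatorname{vol}^{-3}$. For a faint pair,
$$q_e(x)q_e(y)\le\alpha^2d_xd_y\,g(x,y)I_e(x,y)\le d_xd_y\operatorname{vol}^{-3}.$$
Faint pairs thus contribute at most $1/\operatorname{vol}$ to $\bar\sigma_e^2$. Put $Q_e=\frac12(Q(u,\cdot)+Q(v,\cdot))$, so that $q_e\le2Q_e$ on $U$. Then
$$\bar\sigma_e^2\le\Big(4q_e^-+\frac1{\operatorname{vol}}\Big)+4\sum_{(x,y)\text{ not faint}}Q_e(x)Q_e(y)I_e(x,y).$$
By (7), the bracket exceeds $\tau^2/2$ for only $O((\alpha nd\Lambda+1)/\tau^2)$ edges.

For the last sum, consider the matrix with rows $Q_e\otimes Q_e$. Define $Z_e$ from $Z$ in the same way as $Q_e$ from $Q$. The rows $Z_e\otimes Z_e$ give an approximation of rank at most $K^2$ and error at most $3\eta$. Set $t(e,(x,y))=I_e(x,y)/(3\Lambda)$ for pairs that are not faint, and $0$ otherwise. The pointwise bound of Lemma 1 shows that its column sums are at most $1$.

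Lemma 7 with $\theta=\tau^2/(24\Lambda)$ now shows that the last term exceeds $\tau^2/2$ for only $O(\Lambda K^2/\tau^2)$ edges. Take $d=(n/\alpha)^{1/3}$. ∎

### D. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* For parts 2 and 3, apply Lemma 5 with $\Theta=50\ln n+1$. With $c$ small, it gives spectral error $\eta\le\epsilon/8$ and $\|R-R_G\|\le\epsilon/2$ in the required norm. For the score $\bar\sigma$, this step uses Markov's inequality.

The matrix $R$ uses $D$, whereas $R_H$ uses $D_H$. From $(L_H+\alpha D)R=\alpha D$ we obtain
$$R-R_H=R_H(I-D_H^{-1}D)(R-I).$$
The spectral bound preserves degrees within $1\pm\eta$, so $\|R-R_H\|_\infty\le4\eta\le\epsilon/2$. At termination, more than half of the edges have leverage or score above $\tau$. Lemma 8 gives the stated sizes.

For part 1, we may assume $\tau\ge1/n$, since otherwise we can return $G$. A round advances the clock by between $\kappa$ and $4\kappa$, and $S$ contains at least half of the edges throughout it. The clock bound of Section 3.2 therefore applies. There are $O(\log n/\kappa)$ rounds, each taking nearly linear time.

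It remains to check that the scores stay valid within a round. Stop the round as soon as an edge of $S$ has $\ell_e>\tau$ or $\delta_e>\tau$. By (1), the stopped round is a run for the score $\sigma$, with $\Theta=4\kappa$ and $\zeta=\tau$. By Lemma 5, with probability at least $1-2n^{-10}$, the Laplacian stays above half its starting value and every $p_x$ moves by at most
$$C(\sqrt{4\tau\kappa}+\tau^2)\log n\le\tau/4.$$
The edges still in $S$ have unchanged weights. They therefore satisfy $\ell_e\le\tau/2$ and $\delta_e\le3\tau/4$, and the round is not stopped.

A union bound over the rounds shows that, with high probability, the whole execution coincides with a run. The error analysis above applies to it. At termination, either $N<1/\kappa$, or more than $N/4$ edges have $\max\{\ell_e,\delta_e\}>\tau/20$. Lemma 8 gives the size. ∎

*Proof of Theorem 3.* Let $X_j$ be a sum of $j$ independent geometric variables on $\{0,1,\dots\}$ with success probability $\alpha/(1+\alpha)$. For either network, the $j$-th power of its PageRank matrix is $\mathbb EP^{X_j}$. The generating function $f(z)=\alpha/(1+\alpha-z)$ of one variable satisfies $\sum_{j\ge1}f(z)^j=\alpha/(1-z)$. Hence the distribution
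$$\nu(r)=\frac1J\sum_{j=1}^J\Pr(X_j=r)$$
is bounded pointwise by $\alpha/J=1/T$.

The variable $X_j$ has mean $j/\alpha$ and variance at most $2j/\alpha^2$. Chebyshev's inequality gives $\Pr(X_j>T)\le\min\{1,2J/(J-j)^2\}$. Thus $\nu$ has mass $O(J^{-1/2})$ outside $\{1,\dots,T\}$. With the pointwise bound, this puts it within $O(J^{-1/2})$ in $\ell_1$ of the uniform distribution on that set. Consequently,
$$\Big\|W_G-\frac1J\sum_{j\le J}R_G^j\Big\|_\infty=O(J^{-1/2}),$$
and the same holds for $H$. Next,
$$R_G^j-R_H^j=\sum_{i=0}^{j-1}R_G^i(R_G-R_H)R_H^{j-1-i}.$$
Both PageRank matrices are stochastic, and $\pi R_G=\pi$. Each summand therefore has norm at most $\|R_G-R_H\|$ in either norm. This proves the first inequality.

Since $\ln^2r\le r-1$ for $r\ge1$, we have $(\operatorname{trunc\_log}z-\operatorname{trunc\_log}z')^2\le|z-z'|$ for all $z,z'\ge0$. Hence
$$\pi(y)\big(F_G-F_H\big)(x,y)^2\le|W_G(x,y)-W_H(x,y)|+W_H(x,y)\left|\frac{\pi_G(y)}{\pi_H(y)}-1\right|.$$
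Sum over $y$ and average over $x$. ∎

### E. Proof of Theorem 4

In either part, let $M$ be the minimum appearing in the bound, and let $C_0$ be a large constant, depending on $b$ in part 2. If $M<C_0n$, a path proves the claim, because $H$ has no isolated vertices. Assume $M\ge C_0n$. In particular, $T\le n$.

**Counting.** We use Warren's theorem in the form that allows zeros [23]: $r\ge h$ real polynomials of degree at most $\Delta$ in $h$ variables have at most $(C\Delta r/h)^h$ sign patterns.

Below we compute a *signature* of $H$ from at most $n^2$ comparisons. For a fixed edge set, multiplication by $\prod_v(d_v^H)^T$ turns each comparison into the sign of a polynomial of degree at most $nT+1$ in the weights. Summing over edge sets, networks with at most $h$ edges have $n^{O(h)}$ signatures. It thus suffices to show that sparsifiers for a whole family require $e^{\Omega(M)}$ signatures.

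**Probes.** Take $s=\lceil20\sqrt{nT}\rceil$ and $k=\lfloor M/(500n)\rfloor$. The cliques contain $2ks\le n/2$ vertices, and the network has at most $k(s^2+n)\le m$ edges. The family is indexed by $B=k\lfloor n/2\rfloor=\Omega(M)$ bits.

A clique vertex has at most $n/s$ probe neighbors. A walk leaves its clique with probability at most $2n/s^2\le1/(200T)$ per step. Group the window distribution of a probe by cliques, with one further group for all probes. The result is within $0.01$ in $\ell_1$ of the uniform distribution on its $k$ chosen cliques.

The signature records, for each probe and each pair, which clique receives more mass under $W_H$. Each wrong answer contributes at least $1/k$ to the $\ell_1$ distance from that uniform distribution. A $(1/5,T)$-window sparsifier therefore gets at most $B/4$ answers wrong. By Hoeffding's inequality, one signature serves at most a fraction $e^{-B/8}$ of the family. This proves part 1.

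**Tiles.** Put $\beta=\lceil2^{23}b\rceil$ and $\epsilon_0=1/(8\beta)$. Let
$$s_*=\min\{(2Tn/\beta)^{1/3},\ (2Tm/\beta)^{1/4}\},$$
so that $s_*^4/T^2=\Theta_b(M)$. The assumption $M\ge C_0n$ implies $M\ge C_0^4T^2$, and hence $s_*\ge4T$.

Let $s$ be the largest multiple of $4T$ not exceeding $s_*$, and put $k=\beta s^2/(4T)$. The network has $n'=2ks\le n$ vertices and at most $n's\le m$ edges. There are $B=(k/\beta)^2=\Omega_b(M)$ tiles.

Each clique meets at most $k/\beta$ added edges, so degrees lie between $s-1$ and $d_{\max}=s-1+s/(4T)$. In particular, $((s-1)/d_{\max})^T\ge1/2$ and $1/(2n')\le\pi(y)\le2/n'$.

Between any two vertices of $K_s$, equal or not, there are at least $(s-1)^j/(2s)$ walks of each length $j\ge2$. Let $x$ and $y$ lie in two joined cliques. For $5\le r\le T$, count the walks that cross the joining edge once and take at least two steps in each clique. This gives
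$$P^r(x,y)\ge\frac{(r-4)(s-1)^{r-1}}{4s^2d_{\max}^r}\ge\frac{r-4}{8s^3}.$$
Since $T\ge8$, we get $W_G(x,y)\ge T/(64s^3)$ and $W_G(x,y)/\pi(y)\ge\beta/256$. On every joined block, therefore,
$$F_G(x,y)\ge\lambda:=\ln\frac\beta{256b}>2.$$

The signature of $H$ is the set $\mathcal Z$ of left–right clique pairs on which at least half of the entries of $F_H$ exceed $\lambda-1$. Suppose $H$ is an $(\epsilon_0,T)$-NetMF sparsifier. At most $4\epsilon_0^2n'^2=16\epsilon_0^2k^2s^2$ entries of $F_H$ differ from those of $F_G$ by $1$ or more. Hence $\mathcal Z$ misses at most $32\epsilon_0^2k^2=B/2$ joined pairs.

On the other hand, $F_G(x,y)>\lambda-2$ forces $W_G(x,y)>\beta/(512e^2n')$. The rows of $W_G$ sum to $1$, so there are at most $512e^2n'^2/\beta$ such entries. It follows that
$$|\mathcal Z|\le\big(4096e^2/\beta+32\epsilon_0^2\big)k^2\le k^2/100.$$

Fix a set $\mathcal Z$ of at most this size, and choose the joined pair in each tile uniformly and independently. The expected number of choices in $\mathcal Z$ is $|\mathcal Z|/\beta^2\le B/100$. By Hoeffding's inequality, this number reaches $B/2$ with probability at most $e^{-B/8}$. At least $e^{B/8}$ signatures are needed, proving part 2. ∎
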